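# Path-Following for Compatible Objective Functions: The Rank of the Cone Does Not Determine the Evaluation Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract** Let a convex function be compatible, with constant $M\ge2$, with a self-concordant barrier of parameter $\nu$. Up to logarithmic factors, the classical path-following method minimizes it over a bounded feasible set in $M\sqrt\nu$ Newton steps. We lower this estimate to $M^{2/3}\sqrt\nu$ for every barrier. For the logarithmic barrier of the orthant $\mathbb R^r_+$ we lower it to $\sqrt{Mr}$, at the price of computing centroids. We then prove lower estimates for all randomized methods that know the feasible set and receive local information about the objective at feasible points. For relative accuracy $\epsilon\le r^{-1/4}$, and up to powers of $\ln(Mr/\epsilon)$, the worst-case number of evaluations is $\min\{\sqrt{Mr},r\}$ for the orthant. For the cone of positive semidefinite $r\times r$ matrices it is $M^{2/3}\sqrt r$, provided $M\le r^{3/4}$.

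**Keywords** Symmetric programming · Compatible objective functions · Interior-point methods · Lower complexity bounds

## 1 Introduction

This paper is concerned with the problem

$$f(x)\to\min,\qquad x\in\mathcal F=(a+X)\cap\overline\Omega. \tag{1}$$

Here $\Omega$ is a symmetric cone of rank $r$, $X$ is a vector subspace, and $\mathcal F$ is bounded and meets $\Omega$. The objective is convex and *$M$-compatible* with the barrier $B(x)=-\ln\det x$. This means that

$$|D^3f(x)(h,h,h)|\le M\,D^2f(x)(h,h)\,[D^2B(x)(h,h)]^{1/2} \tag{2}$$

for all strictly feasible $x$ and all $h\in X$.

Faybusovich and Zhou [11] study the case $M=2$, which includes the quantum entropy [10]. They impose (2) on the whole cone, although their method only visits $\mathcal F$. With a suitable update of the barrier parameter, their estimate is $O(\sqrt r)$ Newton steps per digit of accuracy, as for a linear-quadratic objective. For general $M$, the scheme of Nesterov and Nemirovskii [18, Section 3.2] gives $O(M\sqrt r)$. Both estimates see the cone only through its rank. Related compatibility conditions underlie the barriers used in quantum information theory [9, 13].

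Large constants occur naturally. The function $\sum x_i^{-p}$ has $M=p+2$, and for a log-partition function $M$ may grow with the width of the feasible set.

We ask how many evaluations of such an objective are really needed. Let $M\ge2$, let the relative accuracy be $\epsilon\le r^{-1/4}$, and disregard powers of $\ln(Mr/\epsilon)$. For methods that evaluate $f$ at feasible points, Theorem 6.1 gives the following answer.

| Cone | Range | Classical estimate | Worst-case number of evaluations |
|---|---|---|---|
| orthant $\mathbb R^r_+$ | $M\le r$ | $M\sqrt r$ | $M^{1/2}\sqrt r$ |
| semidefinite $r\times r$ matrices | $M\le r^{3/4}$ | $M\sqrt r$ | $M^{2/3}\sqrt r$ |

The lower estimates allow randomization and unlimited computation between evaluations. In particular, any linear or quadratic problem over $\mathcal F$ may be solved for free. There are three consequences.

- For $M=2$, the factor $\sqrt r$ in [11] is optimal up to logarithms over the class (2). A quadratic objective, in contrast, is determined by one evaluation.
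- The linear dependence on $M$ is not optimal. The upper estimate with $M^{2/3}$ holds for every self-concordant barrier.
- Two symmetric cones of equal rank can have polynomially different complexities. At $M=r^{3/4}$ they are $r^{7/8}$ and $r$.

The exponent $2/3$ is known for Euclidean balls. Carmon et al. [4], building on [15], obtain it with a matching lower bound for a ball optimization oracle. They apply it to quasi-self-concordant functions [2]; see also [1, 6, 7]. Our inner iteration reaches that rate using third derivatives along lines only, which is all that (2) controls. Its alternation of descent steps and cuts is in the spirit of width reduction [5]. The exponent $1/2$ comes from choosing the cuts by a center-of-gravity rule for a Laplace density and taking long steps in the barrier parameter.

The lower estimates start from Nemirovski's maximum of shifted linear forms [16] and the local smoothing principle of [12]. We add a smoothing whose width varies with the point and the linear form, and a two-level construction that hides directions in the semidefinite cone.

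The paper is organized as follows. Section 2 fixes the notation and the model of computation. Section 3 describes the inner iteration, and Section 4 describes two kinds of outer iteration. The upper estimates are derived in Section 5 and the lower estimates in Section 6.

## 2 Jordan-algebraic concepts and the model of computation

Our reference for Euclidean Jordan algebras is [8]. Let $V$ be such an algebra of rank $r$, with cone of squares $\overline\Omega$. Then $B=-\ln\det$ is a self-concordant barrier with parameter $\nu=r$. Put $\|h\|_x=[D^2B(x)(h,h)]^{1/2}$. We need two examples:

- for $V=\mathbb R^r$ we have $\|h\|_x^2=\sum h_i^2/x_i^2$;
- for the algebra $\mathbb S^r$ of real symmetric matrices, $\|h\|_x$ is the Frobenius norm of $x^{-1/2}hx^{-1/2}$.

More generally, let $B$ be any self-concordant barrier with parameter $\nu\ge1$ for a compact convex set $\mathcal F$. Let $\mathcal F^\circ$ be the relative interior and $X$ the direction space of $\mathcal F$. Put $\omega(t)=t-\ln(1+t)$. The following facts hold for $x,z\in\mathcal F^\circ$ and $h,\xi\in X$ [17, Chapter 4]:

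$$\|h\|_x<1\ \Longrightarrow\ x+h\in\mathcal F^\circ,\quad \|\xi\|_{x+h}\le\frac{\|\xi\|_x}{1-\|h\|_x}, \tag{3}$$

$$D_B(z,x):=B(z)-B(x)-DB(x)(z-x)\ge\omega(\|z-x\|_x), \tag{4}$$

$$|DB(x)h|\le\sqrt\nu\,\|h\|_x,\qquad DB(x)(z-x)\le\nu. \tag{5}$$

Denote by $\mathcal C_M$ the class of convex functions that are continuous on $\mathcal F$, belong to $C^3(\mathcal F^\circ)$, satisfy (2), and are normalized by $\max f-\min f\le1$. Write $f^*=\min f$. A point $x\in\mathcal F$ is *$\epsilon$-optimal* if $f(x)-f^*\le\epsilon$.

In the upper estimates, a *step* consists of at most one computation of the value, gradient and Hessian of $f$, and at most one minimization of a positive definite quadratic function on $X$.

In the lower estimates, an *evaluation* at $x\in\mathcal F$ returns the germ of $f$ at $x$, and hence all derivatives that exist there. Let $\mathcal N_V(M,\epsilon)$ be the least number $k$ with the following property. For every feasible set (1) in $V$, some randomized method makes at most $k$ evaluations and, for each $f\in\mathcal C_M$, returns an $\epsilon$-optimal point with probability at least $2/3$.

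The letters $c$ and $C$ denote positive absolute constants.

## 3 Newton method with cuts

Let $E$ be a Euclidean space and $\mathcal A=z_0+X$ an affine subspace. Let $F$ be a closed convex function on $\mathcal A$, finite at $z_0$. Suppose that we are given a compact convex set $Q\subset E$ and numbers $\Delta>0$, $0<\rho\le R$, with two properties.

**(A1)** $Q$ contains $\{z\in\mathcal A:F(z)\le F(z_0)\}$, and $\|z-z_0\|\le R$ on $Q$.

**(A2)** If $z\in\mathcal A$ and $\operatorname{dist}(z,Q)\le10\rho$, then $F$ is $C^3$ near $z$, $F(z)-\min F\le\Delta$, and
$$|D^3F(z)(h,h,h)|\le\frac{\|h\|}{2\rho}D^2F(z)(h,h),\qquad h\in X.$$

Fix a minimizer $z^*$ of $F$.

**Lemma 3.1** *Let $y\in\mathcal A$, $\operatorname{dist}(y,Q)\le\rho$ and $0<\zeta\le\Delta$. In $O(\ln\frac{2R\Delta}{\rho\zeta})$ steps one can find $z\in\mathcal A$ and $g\in X$, $\|g\|\le1$, such that*

$$w\in Q\cap\mathcal A,\quad F(w)\le F(z)-2\zeta\quad\Longrightarrow\quad\langle g,w-y\rangle\ge\rho/32. \tag{6}$$

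*Proof.* For $\alpha>0$ let $G_\alpha=\alpha F+\frac12\|\cdot-y\|^2$. Let $z_\alpha$ be its minimizer and $d_\alpha=\|z_\alpha-y\|$. Call $G_\alpha(z)-G_\alpha(z_\alpha)$ the gap of $z$. The gap is at least $\frac12\|z-z_\alpha\|^2$.

Suppose that $\|z-y\|\le8\rho$ and $\|h\|\le\rho$. By (A2), the second derivative of $G_\alpha$ along $[z,z+h]$ changes by a factor of at most $\sqrt e$. Hence

$$\tfrac14D^2G_\alpha(z)(h,h)\le G_\alpha(z+h)-G_\alpha(z)-DG_\alpha(z)h\le D^2G_\alpha(z)(h,h). \tag{7}$$

Let $p$ be the Newton direction and $\delta$ the Newton decrement at $z$, so that $\|p\|\le\delta$. By (7), the step $z+\min\{\frac12,\frac\rho\delta\}p$ decreases $G_\alpha$ by at least $\min\{\delta^2/4,\rho\delta/2\}$. If $\delta>\rho/4$, this is at least $\rho^2/64$.

If $\delta\le\rho/4$, the gap is at most $\delta^2$. Indeed, a displacement of Hessian norm $s\le\rho$ changes $G_\alpha$ by at least $s^2/4-\delta s\ge-\delta^2$. This bound is nonnegative at $s=\rho$, so convexity takes care of longer displacements. In particular, once the gap is at most $\rho^2/16$, every step multiplies it by at most $3/4$.

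Start with $z=y$ and $\alpha=\rho^2/\Delta$, and perform Newton steps until $\delta\le\rho/4$. If then $\|z-y\|\le\rho$ and $\alpha\zeta<\rho^2$, double $\alpha$ and repeat.

We claim that each stage begins with $d_\alpha\le3\rho$ and gap at most $4\rho^2$. Its iterates then stay within $6\rho$ of $y$, and it takes $O(1)$ steps. The claim holds initially, because the gap of $y$ is at most $\rho^2$. When $\alpha$ is doubled, we have $\|z-z_\alpha\|\le\rho/\sqrt8$, so $d_\alpha\le1.36\rho$. Since $\nabla G_{2\alpha}(z_\alpha)=y-z_\alpha$, strong convexity gives $d_{2\alpha}\le2d_\alpha\le2.72\rho$. The identity $G_{2\alpha}=2G_\alpha-\frac12\|\cdot-y\|^2$ bounds the new gap by $\rho^2/8+d_{2\alpha}^2/2<4\rho^2$. This proves the claim.

There are $O(\ln(2\Delta/\zeta))$ stages, and the last one has $d_\alpha^2+\alpha\zeta\ge\rho^2/4$. A further $O(\ln\frac{2R\Delta}{\rho\zeta})$ steps make the gap at most $\rho^2\zeta/(4\Delta)$ and ensure

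$$\|z-z_\alpha\|\le\min\Big\{\frac{\rho^2}{24R},\frac{\rho\zeta}{4\Delta}\Big\}.$$

Then $\alpha(F(z)-F(z_\alpha))\le\rho^2\zeta/(4\Delta)+3\rho\|z-z_\alpha\|\le\alpha\zeta$. Thus a point $w$ as in (6) satisfies $F(w)\le F(z_\alpha)-\zeta$. Since $\alpha\nabla F(z_\alpha)=y-z_\alpha$, convexity yields

$$\langle z_\alpha-y,w-y\rangle\ge d_\alpha^2+\alpha\zeta\ge\rho^2/4.$$

As $\|w-y\|\le3R$, replacing $z_\alpha$ by $z$ loses at most $\rho^2/8$. Take $g=(z-y)/(4\rho)$. □

Consider the following game with margin $m>0$. We propose points $v\in E$, one at a time. Each proposal receives a reply $g$ with $\|g\|\le1$. The reply is *valid* if $\langle g,z^*-v\rangle\ge m$.

**Lemma 3.2** *There are strategies for which a game with only valid replies has length at most*

*(i) $(R/m)^2$, if $\|z^*-z_0\|\le R$;*

*(ii) $C(1+R/m)\ln(2+R/m)$, if $E=\mathbb R^r$ and $\|z^*-z_0\|_1\le R$.*

*Proof.* Part (i) is the perceptron argument [19]. Start at $z_0$ and replace $v$ by $v+mg$. Each valid reply reduces $\|z^*-v\|^2$ by at least $m^2$.

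For (ii), fix an integer $k$ and put $b=m/(2\ln3k)$. Let $\pi$ be the probability measure with density proportional to $\exp(-\|v-z_0\|_1/b)$. Propose the centroid $v_t$ of the restriction of $\pi$ to

$$P_t=\{v:\langle g_s,v-v_s\rangle\ge0\ \text{ for all }s<t\}.$$

A half-space containing the centroid of a log-concave probability density has mass at least $1/e$ [14, Lemma 5.12]. After $k$ valid replies we therefore have $\pi(P_{k+1})\le(1-1/e)^k$.

Let $z_0+\xi$ have law $\pi$. For $\|g\|\le1$,

$$\mathbb E\,e^{-\langle g,\xi\rangle/(2b)}=\prod_i(1-g_i^2/4)^{-1}\le4/3.$$

So $\langle g,\xi\rangle<-m$ has probability at most $4/(9k)$, and $z^*+\xi\in P_{k+1}$ with probability greater than $1/2$. The density of $\pi$ is at least $e^{-R/b}$ times that of $z^*+\xi$. Hence

$$(1-1/e)^k\ge\tfrac12(3k)^{-2R/m}.$$

This is false for a suitable $k$ of the order stated in (ii). □

**Proposition 3.1** *Let $F(z_0)-\min F\le\Gamma_0$ and $0<\eta\le\Gamma_0\le\Delta$. Put $\lambda=\ln\frac{2R\Delta}{\rho\eta}$. A point $z$ with $F(z)-\min F\le\eta$ can be found in*

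*(i) $O\big((R/\rho)^{2/3}\lambda\ln(2\Gamma_0/\eta)\big)$ steps;*

*(ii) $O\big((R/\rho)^{1/2}\lambda^2\ln(2\Gamma_0/\eta)\big)$ steps and centroid computations, if $E=\mathbb R^r$ and $\|z-z_0\|_1\le R$ on $Q$.*

*Proof.* Suppose that $F(x)\le F(z_0)$ and $F(x)-\min F\le\Gamma$, where $\eta<\Gamma\le\Gamma_0$. We describe a round which replaces $\Gamma$ by $3\Gamma/4$. Let $\bar F$ be the value $F(x)$ at its start. Choose $\tau\in(0,1]$ and begin a game with $m=\rho/(32\tau)$.

Let $v$ be the orthogonal projection of the current proposal onto $\mathcal A$. All replies will lie in $X$, so this projection does not affect their validity.

- If $\operatorname{dist}(v,Q)>\rho/\tau$, take the unit vector from $v$ towards its nearest point in $Q$. Reply with its projection onto $X$. This reply is valid.
- Otherwise apply Lemma 3.1 with $y=(1-\tau)x+\tau v$ and $\zeta=\tau\Gamma/16$. If $F(z)\le F(x)-\tau\Gamma/8$, replace $x$ by $z$ and keep the proposal. If not, reply with $g$.

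Repeat until $F(x)\le\bar F-\Gamma/4$, or until the number of replies exceeds the bound of Lemma 3.2. The point $x$ is replaced at most $\lceil2/\tau\rceil$ times. In the first case the round has achieved its aim.

In the second case we claim that $\min F>\bar F-\Gamma/2$, which also suffices. Suppose not. Then throughout the round the point $w=(1-\tau)x+\tau z^*$ satisfies $F(w)\le F(x)-\tau\Gamma/4$. Whenever $z$ is rejected, we have $F(w)\le F(z)-2\zeta$. By (6), $\tau\langle g,z^*-v\rangle\ge\rho/32$. All replies are therefore valid, contradicting Lemma 3.2.

Take $\tau=(\rho/R)^{2/3}$ for (i) and $\tau=(\rho/R)^{1/2}$ for (ii). A round then has $O((R/\rho)^{2/3})$ or $O((R/\rho)^{1/2}\lambda)$ repetitions, respectively. Each costs $O(\lambda)$ steps. □

## 4 Properties of the central path

Let $B$ be an arbitrary barrier with parameter $\nu$, and let $f\in\mathcal C_M$. Let $x(\beta)$ minimize $F_\beta=\beta f+B$, and put $\gamma(x,\beta)=F_\beta(x)-F_\beta(x(\beta))$. The constants in this section do not depend on $M$.

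**Proposition 4.1** *Let $\gamma(x,\beta)\le10^{-3}$, $\theta=1/(100\sqrt\nu)$ and $\beta'=(1+\theta)\beta$. Then*

$$f(x)-f^*\le2\nu/\beta,\qquad\gamma(x,\beta')\le3\cdot10^{-3}.$$

*Moreover, $F_{\beta'}(z)\le F_{\beta'}(x)$ implies $\|z-x\|_x\le1/4$.*

*Proof.* Write $t(z)=\|z-x(\beta)\|_{x(\beta)}$. Convexity of $f$ and (4) give

$$\gamma(z,\beta)\ge D_B(z,x(\beta))\ge\omega(t(z)).$$

In particular $t(x)\le0.05$. Since $F_{\beta'}=(1+\theta)F_\beta-\theta B$, it follows from (5) that

$$\omega(t(z))-\frac{t(z)}{100}\le F_{\beta'}(z)-F_{\beta'}(x(\beta))\le(1+\theta)\gamma(z,\beta)+\frac{t(z)}{100}.$$

At $z=x$ the right side is below $0.002$. Thus $F_{\beta'}(z)\le F_{\beta'}(x)$ forces $t(z)\le0.1$, and then the left side is at least $-0.001$. This bounds $\gamma(x,\beta')$, and (3) gives $\|z-x\|_x\le0.15/0.95<1/4$.

Finally, the optimality condition and (5) give $f(x(\beta))-f^*\le\nu/\beta$. By convexity of $B$ and (5), $\beta(f(x)-f(x(\beta)))\le10^{-3}+0.05\sqrt\nu\le\nu$. □

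For the orthant we take long steps. An additional term keeps the coordinates from decreasing too much during one outer iteration. Let $V=\mathbb R^r$ and fix a solution $x^*$ of (1). Call a pair $(x,\beta)$ with $x\in\mathcal F^\circ$ *centered* if

$$\beta(f(x)-f^*)\le25r,\qquad\sum_ix_i^*/x_i\le100r.$$

Given such a pair, let $\beta'=3\beta/2$ and $p=\lceil\log_2(44r)\rceil$. Products and quotients of vectors are taken coordinatewise. For $z>0$ with $xz\in a+X$, define

$$G(z)=\beta'(f(xz)-f^*)+\sum_i\Big((2z_i)^{-p}+\frac{z_i}{100}\Big),\qquad F(z)=G(z)-\sum_i\ln z_i. \tag{8}$$

The unknown $f^*$ enters only as an additive constant.

**Proposition 4.2** *Let $(x,\beta)$ be centered. Then $F(\mathbf 1)-\min F\le43r$, and the set $\{F\le F(\mathbf 1)\}$ lies in*

$$Q=\Big\{z:\ z_i\ge\tfrac14\text{ for all }i,\ \ \sum_iz_i\le8800r\Big\}.$$

*If $F(z)-\min F\le1/10$, then $(xz,\beta')$ is centered.*

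*Proof.* We have $F(\mathbf 1)\le39r$. For $t>0$,

$$t/100-\ln t\ge-3.61,\qquad t/200-\ln t\ge-5. \tag{9}$$

The first inequality gives the first assertion. By the second, $F(z)\le39r$ implies $\sum_i((2z_i)^{-p}+z_i/200)\le44r$, so $z\in Q$.

Put $\bar z=(\mathbf 1+x^*/x)/2$. Its coordinates are at least $1/2$. By convexity of $f$,

$$G(\bar z)\le18.75r+r+101r/200\le20.26r.$$

Let $\hat z$ minimize $F$. Since $G$ is convex and nonnegative, the optimality condition gives

$$\sum_i\bar z_i/\hat z_i-r=DG(\hat z)(\bar z-\hat z)\le20.26r.$$

Now let $F(z)-F(\hat z)\le1/10$. Then $\sum_i(z_i/\hat z_i-1-\ln(z_i/\hat z_i))\le1/10$, so $z\ge\hat z/2$. Consequently

$$\sum_i\frac{x_i^*}{x_iz_i}\le4\sum_i\frac{\bar z_i}{\hat z_i}\le100r.$$

Finally, by (9),

$$\beta'(f(xz)-f^*)\le F(z)+3.61r\le G(\bar z)+r\ln2+0.1+3.61r\le25r.\qquad\square$$

## 5 Complexity estimates

Both algorithms start near the analytic center, at a point $x^{(0)}$ with $B(x^{(0)})-\min B\le5\cdot10^{-4}$. Finding such a point does not involve $f$. Throughout, $M\ge2$ and $0<\epsilon\le1/2$.

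**Theorem 5.1** *Let $B$ be any self-concordant barrier with parameter $\nu$ for a compact convex set, and let $f\in\mathcal C_M$. An $\epsilon$-optimal point can be computed from $x^{(0)}$ in*

$$O\big(M^{2/3}\sqrt\nu\,\ln^2(M\nu/\epsilon)\big)$$

*steps.*

*Proof.* For $\beta_0=5\cdot10^{-4}$ we have $\gamma(x^{(0)},\beta_0)\le10^{-3}$. Given $\gamma(x,\beta)\le10^{-3}$, choose $\beta'$ as in Proposition 4.1. Apply Proposition 3.1(i) to $F=F_{\beta'}$ and $z_0=x$, with the Euclidean norm $\|\cdot\|_x$. Let $Q$ be the ball of radius $R=1/4$ about $x$, and take

$$\rho=\frac1{40M},\qquad\Gamma_0=3\cdot10^{-3},\qquad\eta=10^{-3}.$$

Property (A1) follows from Proposition 4.1. For $\|z-x\|_x\le1/2$, self-concordance, (2) and (3) give

$$|D^3F(z)(h,h,h)|\le M\|h\|_zD^2F(z)(h,h)\le2M\|h\|_xD^2F(z)(h,h).$$

At these points $F(z)-\min F\le\beta'+\sqrt\nu+2$, by (3) and (5). So (A2) holds, and the inequality $\gamma\le10^{-3}$ is restored in $O(M^{2/3}\ln(M\nu/\epsilon))$ steps as long as $\beta\le2\nu/\epsilon$. After $O(\sqrt\nu\ln(\nu/\epsilon))$ outer iterations we reach $\beta\ge2\nu/\epsilon$. The current point is then $\epsilon$-optimal by Proposition 4.1. □

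**Theorem 5.2** *Let $V=\mathbb R^r$, $B=-\sum\ln x_i$ and $f\in\mathcal C_M$. An $\epsilon$-optimal point can be computed from $x^{(0)}$ in*

$$O\big(\sqrt{Mr}\,\ln^5(Mr/\epsilon)\big)$$

*steps and computations of the centroids of Lemma 3.2.*

*Proof.* Write $\ell=\ln(Mr/\epsilon)$. The analytic center $x^c$ satisfies $\sum x_i^*/x_i^c=r$, and $x^{(0)}\ge x^c/2$. Thus $(x^{(0)},1)$ is centered.

Given a centered pair, apply Proposition 3.1(ii) to the function (8), with $z_0=\mathbf 1$ and with $Q$ from Proposition 4.2. Put $M'=\max\{M,p+2\}$ and take

$$R=8801r,\qquad\rho=\frac1{80M'},\qquad\Gamma_0=43r,\qquad\eta=\frac1{10}.$$

Every term of $F$ is $M'$-compatible. Within distance $10\rho$ of $Q$ all coordinates are at least $1/8$, so $\|h\|_z\le8\|h\|$. Hence (A2) holds with $\Delta=\beta'+r4^p+Cr$, which is polynomial in $r/\epsilon$ as long as $\beta\le25r/\epsilon$.

The next centered pair is therefore found in $O(\sqrt{M'r}\,\ell^3)$ steps. After $O(\ell)$ outer iterations $\beta\ge25r/\epsilon$, and the current point is $\epsilon$-optimal. It remains to note that $M'=O(M\ell)$. □

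## 6 Lower estimates

In this section $n$ is sufficiently large. The terms $o(1)$ tend to zero as $n\to\infty$, uniformly in the method and in the other parameters.

The difficult objectives are built from finitely many pairs $(a_j,b_j)$ of affine functions with $b_j>0$ on $\mathcal F$. Let $\xi_j$ be independent random variables with density

$$\varphi(\xi)=\kappa_q(1-\xi^2)_+^q,\qquad q=\lceil C\ln n\rceil.$$

The normalizing constant satisfies $\kappa_q\le\sqrt q$. Define the convex function

$$\psi(x)=\mathbb E\max_j\big(a_j(x)+\xi_jb_j(x)\big).$$

Since $|\xi_j|\le1$, we have

$$\max_j(a_j-b_j)\le\psi\le\max_j(a_j+b_j). \tag{10}$$

Call a pair *hidden at $x$* if $a_j(x)+b_j(x)<\max_i(a_i(x)-b_i(x))$. Deleting hidden pairs does not change the germ of $\psi$ at $x$.

**Lemma 6.1** *Suppose that there are at most $n^3$ pairs, that their gradients have Euclidean norm at most $n^3$, and that $b_j\ge n^{-3}$ on $\mathcal F$. Suppose also that, for some $\Lambda\ge1$ and all $x\in\mathcal F^\circ$, $h\in X$,*

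$$|Da_j\,h|\le\Lambda b_j(x)\|h\|_x,\qquad|Db_j\,h|\le b_j(x)\|h\|_x. \tag{11}$$

*Then $\psi(x)+n^{-3}\|x\|^2$ is $C^3$ and is $(C\Lambda\ln^2n)$-compatible.*

*Proof.* Put $\eta=4q^{3/2}2^{-q}$. Considering $\xi^2\le1/2$ and $\xi^2>1/2$ separately, we find $|\varphi'|\le3q\varphi+\eta$. Let $\Phi$ be the distribution function of $\varphi$. Integrating from either end of $[-1,1]$ gives

$$\varphi\le3q\min\{\Phi,1-\Phi\}+2\eta\le6q\,\Phi(1-\Phi)+2\eta. \tag{12}$$

The maximum in the definition of $\psi$ has distribution function $y\mapsto\prod_k\Phi((y-a_k)/b_k)$. Hence $\psi$ is $C^3$.

Restrict all functions to a line $x+th$ with $\|h\|_x=1$, and denote derivatives in $t$ by dots. Number the pairs so that $b_1\le b_2\le\cdots$ at $t=0$. For real $y$ put

$$s_k=\frac{y-a_k}{b_k},\qquad c_k=\dot a_k+s_k\dot b_k,\qquad\varphi_k=\varphi(s_k),\qquad m_{ij}=\frac{(c_i-c_j)^2\varphi_i\varphi_j}{b_ib_j}.$$

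Let $\Pi_i$, $\Pi_{ij}$, $\Pi_{ijk}$ be the products of the $\Phi(s_l)$ over all indices except those shown. Conditioning on the maximizing index gives

$$\dot\psi=\sum_i\int c_i\varphi_i\Pi_i\,ds_i.$$

When $s_i$ is held fixed, we have $\dot s_k=(c_i-c_k)/b_k$, and the derivative of $c_i-c_k$ is $-(c_i-c_k)\dot b_k/b_k$. Differentiating, and combining the terms $(i,j)$ and $(j,i)$, we obtain

$$\ddot\psi=\sum_{i<j}\int m_{ij}\Pi_{ij}\,dy.$$

Differentiate the term $i<j$ once more, again with $s_i$ as the variable of integration:

$$\dddot\psi=\sum_{i<j}\int\Big[-3\frac{\dot b_j}{b_j}m_{ij}\Pi_{ij}+\frac{(c_i-c_j)^3\varphi_i\varphi'(s_j)}{b_ib_j^2}\Pi_{ij}+\sum_{k\ne i,j}m_{ij}\varphi_k\frac{c_i-c_k}{b_k}\Pi_{ijk}\Big]dy. \tag{13}$$

We estimate (13) at $t=0$. By (11), $|c_k|\le2\Lambda b_k$ whenever $|s_k|\le1$. In absolute value, the first term is at most $3m_{ij}\Pi_{ij}$. The second is at most $12\Lambda q\,m_{ij}\Pi_{ij}+4\Lambda\eta\,\tilde m_{ij}$, where $\tilde m_{ij}$ is $m_{ij}$ with $\varphi_j$ replaced by the indicator of $|s_j|\le1$.

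Consider the third term. If $k>i$, then $m_{ij}\varphi_k|c_i-c_k|/b_k\le4\Lambda m_{ij}\varphi_k$. If $k<i$, we use $|c_i-c_k|\le4\Lambda b_i$ and $(c_i-c_j)^2\le2(c_i-c_k)^2+2(c_j-c_k)^2$ to get

$$m_{ij}\varphi_k\frac{|c_i-c_k|}{b_k}\le8\Lambda(m_{ki}\varphi_j+m_{kj}\varphi_i).$$

The third terms together are therefore bounded by $12\Lambda\sum_{i<j}m_{ij}\sum_{k\ne i,j}\varphi_k\Pi_{ijk}$. By (12) and the inequality $1-\Phi\le\ln(1/\Phi)$,

$$\sum_{k\ne i,j}\varphi_k\Pi_{ijk}\le6q\,\Pi_{ij}\ln\frac1{\Pi_{ij}}+2n^3\eta\le6q^2\Pi_{ij}+6qe^{-q}+2n^3\eta.$$

The integrals of $m_{ij}$ and $\tilde m_{ij}$ are at most $16\sqrt q\,n^9\|h\|^2$. Altogether,

$$|\dddot\psi|\le87\Lambda q^2\,\ddot\psi+\Lambda(nq)^{O(1)}2^{-q}\|h\|^2.$$

If the constant in $q$ is large enough, the last term is at most $\Lambda n^{-3}\|h\|^2$. The added quadratic absorbs it. □

The next lemma says that one evaluation uncovers few pairs. Let $W$ be a finite set, and suppose that a pair $(a,b)$ is attached to each index $(j,w)\in\{1,\dots,N\}\times W$. Give the indices independent Poisson multiplicities with mean $1/|W|$. Call an index *present* if its multiplicity is positive. Form $\psi$ from the present pairs and a fixed nonempty collection of other pairs.

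**Lemma 6.2** *Let $N\ge64$ and $y_0\in\mathbb R$. Suppose that for every $x\in\mathcal F$:*

*(i) for each real $y$, at most $5|W|$ indices satisfy $|a(x)-y|\le b(x)$;*

*(ii) at least $3/8$ of the indices satisfy $a(x)-b(x)\ge y_0$.*

*Let a deterministic method evaluate $\psi$ at no more than $N/64$ points. Then, with probability at least $1-Ne^{-N/128}$, at each of these points some present index satisfies $a-b\ge y_0$.*

*Proof.* We answer an evaluation at $x$ by testing indices for presence, never testing an index twice. In a first pass, go through all pairs in decreasing order of $a(x)-b(x)$ until a present or fixed pair is met. Let $y$ be its value of $a(x)-b(x)$. In a second pass, test all indices with $|a(x)-y|\le b(x)$. Every other present pair is hidden at $x$, so the germ is now determined.

By (i), all second passes together use at most $N|W|/8$ tests. The tests in the first passes are independent trials with success probability at least $1/(2|W|)$, and at most $N/64$ of them succeed. By Chernoff's bound they also number at most $N|W|/8$, except with probability $e^{-N/128}$.

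Suppose that at most $N|W|/4$ indices have been tested when a point is chosen. Then at least $N|W|/8$ of the indices in (ii) are untested. The conditional probability that none of them is present is at most $e^{-N/8}$. Sum over the points. □

**Proposition 6.1** *Let $\mathcal F=\{x\in\mathbb R^n_+:\sum x_i=n\}$ and $2\le\Lambda\le n$. There is a random objective that belongs to $\mathcal C_{C\Lambda\ln^2n}$ with probability $1-o(1)$. Any deterministic method with at most $c\sqrt{\Lambda n}$ evaluations finds a $\frac13$-optimal point for it with probability $o(1)$.*

*Proof.* Let $K=\sqrt{n/\Lambda}\ge1$, $N=\lfloor\sqrt{\Lambda n}/40\rfloor$ and $W=\{1,\dots,n\}$. Use the fixed constant pair $(-11K,K)$ and the pairs

$$a_{j,w}(x)=-x_w-\frac j\Lambda,\qquad b_{j,w}(x)=\frac{x_w+1}\Lambda.$$

Lemma 6.1 applies, and (10) gives $-12K\le\psi\le0$. So $f=(\psi+n^{-3}\|x\|^2)/(13K)$ lies in the stated class.

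For each $w$, at most $3+2x_w$ values of $j$ satisfy $|a_{j,w}-y|\le b_{j,w}$. This gives condition (i) of Lemma 6.2. At least half of the coordinates are at most $2$, which gives (ii) with $y_0=-4K$. Treat the output as one more evaluation point. Then $\psi\ge-4K$ at the output with probability $1-o(1)$.

Also with probability $1-o(1)$, between $1$ and $2N$ indices are present. Spread the mass $n$ equally over their coordinates. Each receives at least $20K$, and $a_{j,w}+b_{j,w}\le-x_w/2$. Hence $\min\psi\le-10K$. The error in $f$ is at least $(6K-1/n)/(13K)>1/3$. □

In the semidefinite cone a random direction stays unnoticed at any given feasible point with overwhelming probability. This allows us to hide about $\sqrt n$ search problems, one behind another.

Put $T=\lfloor\sqrt n/\ln n\rfloor$ and $K=n/T$, and let

$$\mathcal F=\{x\in\mathbb S^n:\ 0\preceq x\preceq KI,\ \operatorname{Tr}x\le n\}. \tag{14}$$

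The map $x\mapsto\operatorname{diag}(x,KI-x,n-\operatorname{Tr}x)$ identifies $\mathcal F$ with a feasible set (1) in $\mathbb S^{2n+1}$. The resulting local norm is at least the Frobenius norm of $x^{-1/2}hx^{-1/2}$.

**Proposition 6.2** *Let $N$ be an integer with $\ln^2n\le N\le T$. There is a random objective on (14) that belongs to $\mathcal C_{CN^{3/2}\ln^2n}$ with probability $1-o(1)$. Any deterministic method with at most $cTN$ evaluations finds an $n^{-1/4}$-optimal point for it with probability $o(1)$.*

*Proof.* Let $W=\{\pm n^{-1/2}\}^n$, $L=200\ln n$, $\mu=\sqrt{L/n}$ and $\delta=60L$. Write $x[w]=w^{\mathsf T}xw$. The construction has $T$ independent levels. Level $t$ consists of a uniformly distributed $u_t\in W$ and Poisson multiplicities on $\{1,\dots,N\}\times W$, as above. Its pairs are

$$a_{t,j,w}(x)=-50\sqrt N\,u_t^{\mathsf T}xw+\Big(1+\frac jN\Big)(x[u_t]+1)-t\delta,$$

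$$b_{t,j,w}(x)=\frac{x[u_t]+x[w]+1}N.$$

Form $\psi$ from the present pairs of all levels and the constant pair $(-2K,K)$. Put

$$f=\frac{\psi+n^{-3}\|x\|^2}{60\sqrt NK}.$$

*Compatibility.* With probability $1-o(1)$, every level has total multiplicity at most $2N$. Since

$$|u^{\mathsf T}hw|\le\sqrt{x[u]\,x[w]}\;\|h\|_x,$$

condition (11) holds with $\Lambda=27N^{3/2}$. By (10), $-3K\le\psi\le(50\sqrt N+4)K$. Lemma 6.1 now shows that $f$ is in the stated class.

*The optimal value.* List the vectors $w$ of each level with their multiplicities. Conditionally on the lengths of the lists, these vectors and the $u_t$ are independent and uniform. Suppose that the lengths are at most $2N$, and put

$$z_t=u_t+N^{-1/2}\sum_{w\text{ listed at level }t}w.$$

By Hoeffding's inequality and a union bound, the following holds with probability $1-o(1)$. If $v$ is a listed vector or one of the $u_s$, then $\langle v,z_t\rangle$ differs by at most $\mu$ from the coefficient of $v$ in $z_t$. That coefficient is $1$, $N^{-1/2}$ or $0$. It follows that $\|z_t\|^2\le4$. Conditioning on $z_s$, the same inequality gives $|\langle z_s,z_t\rangle|\le\mu$ for all $s\ne t$, with probability $1-o(1)$.

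Since $T\mu\to0$, the Gram matrix of the $z_t$ has norm at most $5$. Its trace is at most $4T$. Hence $\hat x=\frac K5\sum_tz_tz_t^{\mathsf T}$ is feasible. For $w$ listed at level $t$,

$$u_t^{\mathsf T}\hat xw\ge\frac K5\big[(1-\mu)(N^{-1/2}-\mu)-T\mu^2\big]\ge\frac K{10\sqrt N}.$$

Thus $a+b\le-5K+2(K+1)+(2K+1)/N\le-K$ at $\hat x$ for every present pair, and

$$\min\psi\le-K. \tag{15}$$

*One level.* Fix $t$, $u_t$ and $x\in\mathcal F$. The average of $x[w]$ over $W$ is $\operatorname{Tr}x/n\le1$. Consecutive values of $j$ change $a_{t,j,w}$ by $(x[u_t]+1)/N$. So for each $w$, at most $3+2x[w]$ values of $j$ satisfy $|a-y|\le b$. This is condition (i) of Lemma 6.2.

At least $3/4$ of the vectors $w$ have $x[w]\le4$. By the symmetry $w\mapsto-w$, at least half of these have $u_t^{\mathsf T}xw\le0$. For them $a-b\ge-t\delta$. This is condition (ii) with $y_0=-t\delta$.

*Later levels.* Fix $x\in\mathcal F$, and let $u,w\in W$ be independent and uniform. Apply Hoeffding's inequality to their scalar products with the eigenvectors of $x$, and then to $\langle xu,w\rangle$. Since $\|x\|^2\le Kn$, with probability at least $1-n^{-8}$ we have

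$$x[u]\le L,\qquad x[w]\le L,\qquad|u^{\mathsf T}xw|\le\mu^2\|x\|\le L/\sqrt T.$$

As $N\le T$, a pair of level $s$ whose vectors obey these inequalities satisfies

$$a(x)+b(x)<60L-s\delta=-(s-1)\delta. \tag{16}$$

*The method.* Count the output as an evaluation point. Divide the evaluations into at most $T$ consecutive groups of size at most $\lfloor N/64\rfloor$. Consider an auxiliary run in which group $t$ is answered using only the constant pair and levels $1,\dots,t$. (If these answers become inconsistent, let the method continue in any fixed way.)

Apply Lemma 6.2 to group $t$, conditionally on $u_t$ and the earlier levels. Since $TNe^{-N/128}=o(1)$, with probability $1-o(1)$ every point of every group $t$ has a present pair of level $t$ with $a-b\ge-t\delta$.

The points of group $t$ are independent of the levels $s>t$. There are at most $n$ points, and the expected number of present pairs is at most $n$. So, with probability $1-o(1)$, inequality (16) holds at each point for all present pairs of the later levels. These pairs are then hidden, and the auxiliary run coincides with the true one.

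Consequently $\psi\ge-T\delta\ge-K/2$ at the output. By (15), the error in $f$ is at least $(K/2-1/n)/(60\sqrt NK)$. This exceeds $n^{-1/4}$, because $N\le\sqrt n/\ln n$. □

**Theorem 6.1** *For all sufficiently large $r$, all $M\ge2$ and all $0<\epsilon\le r^{-1/4}$,*

$$\frac{\min\{\sqrt{Mr},\,r\}}{\ln^{15}r}\le\mathcal N_{\mathbb R^r}(M,\epsilon)\le C\min\{\sqrt{Mr},\,r\}\,\ln^5\frac{Mr}\epsilon,$$

$$\frac{\min\{M^{2/3}\sqrt r,\,r\}}{\ln^{15}r}\le\mathcal N_{\mathbb S^r}(M,\epsilon)\le CM^{2/3}\sqrt r\,\ln^2\frac{Mr}\epsilon.$$

*Proof.* The upper estimates follow from Theorems 5.1 and 5.2, together with the center-of-gravity method. In dimension at most $r$, that method needs $O(r\ln(1/\epsilon))$ evaluations for any convex function of variation at most $1$ [3, Theorem 2.1].

For the lower estimates let $k=\lceil\ln^{12}r\rceil$ and $n=\lfloor r/(3k)\rfloor$. Embed the feasible set of Proposition 6.1 in $\mathbb R^r$, and that of Proposition 6.2 in $\mathbb S^r$, by placing $k$ equal copies of the variable along the diagonal. Fix the remaining diagonal entries at $1$. The images are feasible sets of the form (1). Local norms are multiplied by $\sqrt k\ge\ln^6r$, so compatibility constants are divided by $\sqrt k$.

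Choose $\Lambda=\min\{M,n\}$ in Proposition 6.1 and $N=\min\{\lceil M^{2/3}\ln^2n\rceil,T\}$ in Proposition 6.2. In both cases the constant is $O(M\ln^5n)$ before the embedding, and hence at most $M$ after it. For large $r$, the numbers $c\sqrt{\Lambda n}$ and $cTN$ exceed the respective left sides.

A randomized method with so few evaluations succeeds on the random objective with probability $o(1)$, as one sees by conditioning on its random choices. The objective lies in $\mathcal C_M$ with probability $1-o(1)$. Hence the success probability is below $2/3$ for some member of $\mathcal C_M$. □

## 7 Concluding remarks

Up to logarithmic factors, and for $\epsilon\le r^{-1/4}$, we have determined the evaluation complexity of compatible objectives on the orthant for all $M\ge2$, and on the semidefinite cone for $2\le M\le r^{3/4}$. The difference has a geometric source. On the orthant, the next center lies in an $\ell_1$-ball of radius $O(r)$, where Lemma 3.2(ii) needs a number of cuts nearly linear in $R/m$. In the semidefinite cone, one matrix $z_tz_t^{\mathsf T}$ can satisfy $N$ independent cuts at a cost in trace only about $\sqrt N$ times that of a single cut.

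The semidefinite case remains open for $M>r^{3/4}$, and our lower estimates do not capture the dependence on $\ln(1/\epsilon)$. They concern the class $\mathcal C_M$ as a whole, so they do not exclude faster methods for an explicitly given function such as the quantum entropy. Finally, Theorem 5.2 treats centroids as exactly computable and makes no claim about their arithmetic cost. It would be interesting to attain $\sqrt{Mr}$ by Newton steps alone.

## References

1. Adil, D., Bullins, B., Sachdeva, S.: Unifying width-reduced methods for quasi-self-concordant optimization. NeurIPS (2021). arXiv:2107.02432
2. Bach, F.: Self-concordant analysis for logistic regression. Electron. J. Stat. **4**, 384–414 (2010)
3. Bubeck, S.: Convex optimization: algorithms and complexity. Found. Trends Mach. Learn. **8**, 231–357 (2015)
4. Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y.T., Sidford, A., Tian, K.: Acceleration with a ball optimization oracle. NeurIPS (2020). arXiv:2003.08078
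5. Christiano, P., Kelner, J.A., Mądry, A., Spielman, D.A., Teng, S.-H.: Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. STOC, 273–282 (2011)
6. Doikov, N.: Minimizing quasi-self-concordant functions by gradient regularization of Newton method. arXiv:2308.14742 (2023)
7. Ene, A., Nguyen, T.D., Vladu, A.: Quasi-self-concordant optimization with Lewis weights. arXiv:2510.22088 (2025)
8. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Clarendon Press, Oxford (1994)
9. Fawzi, H., Saunderson, J.: Optimal self-concordant barriers for quantum relative entropies. arXiv:2205.04581 (2022)
10. Faybusovich, L., Tsuchiya, T.: Matrix monotonicity and self-concordance: how to handle quantum entropy in optimization problems. Optim. Lett. **11**, 1513–1526 (2017)
11. Faybusovich, L., Zhou, C.: Long-step path-following algorithm for solving symmetric programming problems with nonlinear objective functions. Comput. Optim. Appl. **72**, 769–795 (2019)
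12. Guzmán, C., Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization. J. Complexity **31**, 1–14 (2015)
13. He, K., Saunderson, J., Fawzi, H.: Operator convexity along lines, self-concordance, and sandwiched Rényi entropies. arXiv:2502.05627 (2025)
14. Lovász, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms **30**, 307–358 (2007)
15. Monteiro, R.D.C., Svaiter, B.F.: An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim. **23**, 1092–1125 (2013)
16. Nemirovski, A.: On parallel complexity of nonsmooth convex optimization. J. Complexity **10**, 451–463 (1994)
17. Nesterov, Yu.: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)
18. Nesterov, Yu., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia (1994)
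19. Novikoff, A.B.J.: On convergence proofs on perceptrons. Proc. Sympos. Math. Theory of Automata **12**, 615–622 (1962)
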